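# A SQUARE-ROOT LAW FOR CLIPPED UNLEARNING WITHOUT SMOOTHNESS OR GRADIENT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unlearning with clipped updates and one Gaussian release can be certified for arbitrary losses, because the model travels at most a public distance $\Delta$. At noise level $\sigma$, this limits the information in the release to $O(\Delta^2/\sigma^2)$ nats. That bound treats deleted and retained records alike. We ask how much of the information can concern the deleted records. For convex losses, with no smoothness and no gradient bound, we prove that it is $O(\Delta/\sigma)$ plus the two stability terms already present for unclipped SGD. The bound is dimension-free, applies to the unmodified RePASTA-CU algorithm, and yields a one-sided $(\varepsilon,\delta)$ certificate. For weakly convex losses and a public anchor, it holds uniformly in the number of updates. The new term is optimal: one deleted record among arbitrarily many can leak $\Omega(\Delta/\sigma)$ nats. The quadratic rate returns if the certificate is two-sided, if the reference is the retrained model, if convexity is dropped, or if two layers are clipped separately.

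## 1 INTRODUCTION

Certified unlearning limits what a released model reveals about deleted records. RePASTA-CU (Anonymous, 2027) trains with clipped SGD and stores a checkpoint. After a deletion, it runs clipped, anchored updates on the retained data and adds $\mathcal N(0,\sigma^2I_d)$. Its certificate uses only the total length $\Delta$ of the updates, and takes $\sigma$ of order $\Delta/\varepsilon$ or larger.

At that noise level, the release is also close to a Gaussian centered at the initialization. A release that carries much information about the retained data therefore needs $\sigma\ll\Delta$. In this regime the length bound allows $\Delta^2/(2\sigma^2)$ nats, and does not say whose data they describe.

Convexity would normally resolve this through stability. Clipping breaks that argument: without smoothness, averaged clipped gradients of convex losses can violate monotonicity by an arbitrary amount (Boudou et al., 2026). The retained records can then amplify a small trace left by a deleted record.

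> **Question.** Without smoothness or gradient bounds, how much information about the deleted data can clipped updates carry to the release?

The answer is the square root of the length bound. Clipped convex updates can amplify one bit to amplitude of order $\Delta$, but they can amplify $k$ bits only to amplitude of order $\Delta/k$ each.

The contributions are as follows.

- For convex losses, $T$ equal steps, and $m$ deletions among $n$ records, RePASTA-CU leaks
$$O\left(\frac{\Delta}{\sigma}+\Big(\frac{m^2}{n^2}+\frac1T\Big)\frac{\Delta^2}{\sigma^2}\right)$$
nats about the deleted records (Theorem 1).
- For $\rho$-weakly convex losses, clipping radius $C$, and a public anchor of strength $\lambda>\rho$, the leading term is $O(C/((\lambda-\rho)\sigma))$ for every suffix length (Theorem 2).
- The term $\Delta/\sigma$ is necessary, and each of the four changes listed in the abstract forces $\Delta^2/\sigma^2$ (Theorem 3).

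## 2 PRELIMINARIES

### 2.1 Notation and Certified Unlearning

Norms are Euclidean and logarithms are natural. Let $\Theta\subseteq\mathbb R^d$ be closed and convex, and let $\mathrm{clip}_C$ be projection onto the ball of radius $C$ about zero. The dataset consists of retained records $\mathcal D'$ and $m$ deleted records $Z$, with $n$ records in total. From a public $x_0\in\Theta$, we consider

$$x_{t+1}=\Pi_\Theta\Big((1-\beta_t)x_t+\beta_ta_t-\frac{\eta_t}{b}\sum_{i=1}^b\mathrm{clip}_{C_t}(g_{t,i})\Big),\qquad 0\le t<T. \tag{1}$$

The schedules $\eta_t,C_t>0$ and $\beta_t\in[0,1)$ are public. The vector $g_{t,i}$ is a subgradient at $x_t$ of $f_{t,i}$, the loss of a sampled record or minibatch. A *seed*, independent of the record contents, selects the sampled positions.

The anchor $a_t$ is a convex combination of points already computed. Between updates, the current point may be reset to such a combination. The output $x_{\rm out}$ is also such a combination. All combination weights depend only on the seed. Let $P_Z$ be the law of the release $x_{\rm out}+\mathcal N(0,\sigma^2I_d)$.

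RePASTA-CU is the case $b=1$. Its first $T-K$ updates use the full data and have $\beta_t=0$. Its last $K$ updates use $\mathcal D'$. Their anchor is first the checkpoint and then the latest epoch average, and the output is a random one of these anchors.

Call $f_{t,i}$ *retained* if it involves no deleted record. Let $q_t$ be the fraction of the $b$ terms that are not retained. Define

$$\ell_t=\frac{\eta_tC_t}{1-\beta_t},\qquad \Delta=\sum_t\ell_t,\qquad \Delta_2^2=\sum_t\ell_t^2,\qquad \Delta_Z=\sum_tq_t\ell_t. \tag{2}$$

When $\beta_t\le1/2$, the distance bound $\Delta_{T,K}$ of Anonymous (2027) lies between $\Delta$ and $2\Delta$. Independent uniform sampling of single records gives

$$\mathbb E\Delta_Z^2\le(m\Delta/n)^2+\Delta_2^2. \tag{3}$$

**Assumption W.** For some $\rho\ge0$, every retained loss $f:\Theta\to\mathbb R$ is lower semicontinuous and $f+\frac\rho2\|\cdot\|^2$ is convex. Its subgradients at $x$ satisfy $f(v)\ge f(x)+\langle g,v-x\rangle-\frac\rho2\|v-x\|^2$ for all $v\in\Theta$. Deleted losses are arbitrary.

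Fix $\mathcal D'$ and the deleted positions. Under uniform sampling, only the number of these positions matters. A *reference* is a law $P_{\rm ref}$ that does not depend on the contents of $Z$.

**Definition 1 (Leakage and one-sided certificate).** *The leakage is*
$$\mathcal L=\inf_{P_{\rm ref}}\ \sup_Z\ \mathrm{KL}(P_Z\,\|\,P_{\rm ref}).$$
*A reference gives a one-sided $(\varepsilon,\delta)$ certificate if, for every $Z$ and every measurable $\mathcal B$,*
$$P_Z(\mathcal B)\le e^\varepsilon P_{\rm ref}(\mathcal B)+\delta. \tag{4}$$

Under every prior on $Z$, the mutual information between $Z$ and the release is at most $\mathcal L$. Inequality (4) also limits reconstruction. If $Z$ encodes a uniform $k$-bit secret, an attacker who knows $\mathcal D'$ guesses it with probability at most $e^\varepsilon2^{-k}+\delta$. This follows by averaging (4) over the $2^k$ disjoint guessing events.

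### 2.2 Related Work

Rewind-to-Delete (Mu & Klabjan, 2025) and RePASTA-CU calibrate one Gaussian to a distance from the retrained model. The former assumes smoothness and bounded gradients. Koloskova et al. (2025) certify noisy clipped fine-tuning for arbitrary losses against a separate retained-data reference. Their divergence bounds are quadratic in the ratio of clipping radius to noise. One-sided comparison with a law that ignores the deleted record follows Chourasia & Shah (2023). Balle et al. (2022) relate such divergence bounds to reconstruction.

For unclipped SGD on convex $G$-Lipschitz losses, Bassily et al. (2020) prove argument stability of order $G(\sum_t\eta_t^2)^{1/2}+G\sum_t\eta_t/n$. These terms correspond to $\Delta_2$ and $\Delta_Z$. Privacy amplification by iteration (Feldman et al., 2018) uses nonexpansive updates. Song et al. (2021) show that clipping preserves convexity for generalized linear models, but need not produce a gradient field in general. Boudou et al. (2026) show that only positively affine aggregation always preserves monotonicity. We know of no earlier subquadratic bound for (1) that is free of dimension, smoothness, and gradient bounds.

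Three known ideas enter the proof:

- Replacing many small steps by a few large random ones is Maurey's method (Pisier, 1981).
- Minimization over a ball is the oracle of Carmon et al. (2020). Lemma 1 is the distance decrease of the ball-proximal method (Gruntkowska et al., 2025), reproved here.
- Trading description length against Gaussian approximation error follows Yang & Barron (1999).

The new ingredient is Lemma 2. It uses ball steps with heavy-tailed radii to track clipped updates, although the subgradients at the two tracked points may have unrelated norms and directions.

## 3 THE REFERENCE ALGORITHM

**Algorithm overview.** Learning and unlearning are unchanged. The reference appears only in the analysis and is never executed. It takes no gradient steps. Occasionally, it minimizes one retained loss over a ball of random radius.

For $y\in\Theta$, define

$$\mathrm{Ball}(f,y,R)\in\operatorname*{argmin}_{v\in\Theta,\ \|v-y\|\le R}\Big\{f(v)+\frac\rho2\|v-y\|^2\Big\}. \tag{5}$$

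The minimizers form a nonempty compact convex set, and we choose the one nearest to $y$.

**Algorithm 1** (Reference with resolutions $\alpha_t>0$)

1. Draw a seed and set $y_0=x_0$.
2. For $t=0,\dots,T-1$:
   - Draw $i$ uniformly from $\{1,\dots,b\}$ and, independently, $U$ uniformly from $(0,1)$.
   - Set $p_t=2\ell_t/(\alpha_t+2\ell_t)$ and $R=2\ell_t+2\ell_t/U$.
   - If $f_{t,i}$ is retained and $U\le p_t$, set $y_t^+=\mathrm{Ball}(f_{t,i},y_t,R)$. Otherwise set $y_t^+=y_t$.
   - Set $y_{t+1}=(1-\beta_t)y_t^++\beta_ta_t'$.
3. Release $y_{\rm out}+\mathcal N(0,\sigma^2I_d)$.

The anchors $a_t'$, the resets, and $y_{\rm out}$ are formed from the reference's own points, with the weights used in (1).

**Why it works.** Suppose $y$ lies at distance $r$ beyond the subgradient hyperplane at $x$. A step of length $\ell$ from $x$ increases $\|x-y\|^2$ by about $2\ell r$. A ball step of radius $R<r$ decreases it by at least $R^2$. The radii have density about $2\ell/R^2$, so the two effects cancel up to about $2\ell\alpha$, whatever $r$ is.

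Ball steps with $R\ge r$ may be harmful, and the proof cancels them. Ball steps are rare, so cancellation changes the likelihood by a factor of at most $1+2\ell/\alpha$ per update. The total cost is of order $\Delta/\alpha+\Delta\alpha/\sigma^2$, which is minimized at $\alpha=\sigma$.

## 4 ANALYSES

### 4.1 Certified Unlearning Guarantee

Write $\varepsilon(\Lambda,\delta)=\Lambda+2\sqrt{\Lambda\log(1/\delta)}$ for $0<\delta<1$.

**Theorem 1 (Square-root law).** *Under Assumption W, let $\kappa=\exp(\rho\sum_t\eta_t)$ and*
$$\Lambda(s)=\frac{4\kappa\Delta}{\sigma}+\frac{\kappa^2(s^2+9\Delta_2^2)}{\sigma^2}. \tag{6}$$
*Then $\mathcal L\le\mathbb E\,\Lambda(\Delta_Z)$. For every $s\ge0$, Algorithm 1 with $\alpha_t=\sigma/\kappa$ gives a one-sided certificate with parameters*
$$\big(\varepsilon(\Lambda(s),\delta),\ \delta+\Pr[\Delta_Z>s]\big).$$

For convex losses $\kappa=1$. With single-record sampling, (3) gives

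$$\mathcal L\le\frac{4\Delta}{\sigma}+\Big(\frac{m\Delta}{n\sigma}\Big)^2+\frac{10\Delta_2^2}{\sigma^2}. \tag{7}$$

For example, take $10^6$ equal steps, $m/n=10^{-3}$, and $\sigma=\Delta/1000$. The length bound allows 500,000 nats, while (7) allows 4,011.

For $\rho>0$, the factor $\kappa$ grows with training time. A public anchor removes this growth under the condition $\lambda>\rho$ used in the utility analysis of RePASTA-CU.

**Theorem 2 (Public anchor).** *Under Assumption W, run $K$ retained-data updates (1) without resets and release the last iterate. Use constant $\eta$ and $C$, a fixed public anchor $a\in\Theta$, and $\beta=\eta\lambda\le1/2$. Suppose $\mu=\lambda-\rho>0$. The starting checkpoint may depend arbitrarily on $Z$, provided it lies within distance $R_0$ of $a$. Then*
$$\mathcal L\le\Lambda_K:=\frac{6C}{\mu\sigma}+\frac{18\eta C^2}{\mu\sigma^2}+\frac{(1-\eta\mu)^{2K}R_0^2}{2\sigma^2}, \tag{8}$$
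*and the release has a one-sided $(\varepsilon(\Lambda_K,\delta),\delta)$ certificate.*

The proofs use clipping only through the length and direction of each update. This gives a nonlinear version of Maurey's covering bound.

**Corollary 1 (Reachable models).** *Let $\rho=0$, and fix a seed for which all losses are retained. In (1), allow each clipped vector to be replaced by any nonnegative multiple of a subgradient, subject to norm at most $C_t$. For $r\ge12\Delta_2$, all resulting outputs are covered by at most $2\exp(64\Delta^2/r^2)$ balls of radius $r$.*

Zero multipliers are allowed, so a single cover serves every choice of records to skip. Complete proofs are in Appendix A.

### 4.2 Lower Bounds

Fix $C,\sigma,\tau,\tau'>0$ with $\Delta_0:=C\tau\ge96\sigma$. Consider RePASTA-CU started at zero, with constant $\eta$ and $C$ and independent uniform sampling of single records. Let $\eta(T-K)=\tau$ and $\eta K\le\tau'$. Anchor weights and epoch lengths are arbitrary, and $\Theta$ contains the ball of radius $2C(\tau+\tau')$ about zero.

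**Theorem 3 (Sharpness).** *Let $m=1$ and $\delta\le1/4$. For each statement below, there are retained sets of arbitrarily large size for which it holds at all sufficiently small $\eta$.*

*(a) With convex losses and $k=\lfloor\Delta_0/(96\sigma)\rfloor$, we have $\mathcal L\ge k/3$. Every one-sided certificate has $\varepsilon\ge k/6-\log2$.*

*(b) With convex losses on $\mathbb R^2$, each of the following forces $\varepsilon\ge\frac18\big(\Delta_0/(48\sigma)\big)^2-\log4$:*

- *inequality (4) with the retrained model as the reference;*
- *the reverse inequality $P_{\rm ref}(\mathcal B)\le e^\varepsilon P_Z(\mathcal B)+\delta$ for all $Z$ and $\mathcal B$, with any reference.*

*(c) With nonconvex losses, the bounds in (a) hold with $k=\lfloor(\Delta_0/(48\sigma))^2\rfloor$.*

*(d) The bounds in (c) also hold for convex, $O(C)$-Lipschitz losses if two blocks of coordinates are clipped separately at radius $C$.*

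If $\tau'\le\tau$ and $\beta_t\le1/2$, then $\Delta_0\le\Delta\le3\Delta_0$. For large $n$ and small $\eta$, the last two terms of (7) are negligible. The worst-case leakage for convex losses in this regime is therefore $\Theta(\Delta/\sigma)$.

The leading term of Theorem 2 also cannot be removed by a longer suffix.

**Proposition 1 (Permanent memory).** *Let $k=\lfloor C/(16\lambda\sigma)\rfloor\ge1$. In the setting of Theorem 2, use full batches with per-record clipping. There are convex retained losses and $2^k$ checkpoints for which $\mathcal L\ge k/3$ for every $K$ and every $\eta\le1/(2\lambda)$.*

This matches the first term of (8) up to a constant whenever $\lambda\ge2\rho$.

## 5 CONCLUSION

For convex losses, clipping adds $\Theta(\Delta/\sigma)$ nats of worst-case leakage to the usual stability terms, regardless of dimension, smoothness, or gradient size. The gain over $\Delta^2/\sigma^2$ requires clipping the gradient as a whole, and two-sided comparison with retraining cannot detect it.

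The guarantee is for large privacy budgets. It limits reconstruction of long secrets. It does not hide membership, which Theorem 3(b) shows can be exposed when $\sigma\ll\Delta$. Assumption W concerns each sampled loss, whereas the utility theorem of RePASTA-CU needs weak convexity only of their average. We do not claim that the constants or the factor $\kappa$ are optimal.

## A COMPLETE PROOFS

### A.1 Upper Bounds

**Lemma 1 (Ball step).** *Let $F$ be convex on $\Theta$, and let $y^+$ minimize $F$ over $\{v\in\Theta:\|v-y\|\le R\}$. If $x\in\Theta$ and $F(x)<F(y^+)$, then*
$$\|x-y^+\|^2\le\|x-y\|^2-R^2.$$

*Proof.* Every point of the segment $(y^+,x]$ has value below $F(y^+)$, so it lies outside the ball. Hence $\|y^+-y\|=R$ and $\langle y^+-y,x-y^+\rangle\ge0$. Expanding $\|(x-y^+)+(y^+-y)\|^2$ gives the claim. □

**Lemma 2 (One-step tracking).** *Fix $x,y\in\Theta$ and $\ell,\alpha>0$. Let $h$ be the average of vectors $h_1,\dots,h_b$ of norm at most $\ell$. For each retained index $i$, suppose $h_i=\gamma_ig_i$, where $0\le\gamma_i\le\gamma$ and $g_i$ is a subgradient of $f_i$ at $x$. Let $q$ be the fraction of other indices.*

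*Under Assumption W, some ball steps in one iteration of Algorithm 1 can be canceled so that*
$$\mathbb E\|x-h-y^+\|^2\le(1+2\gamma\rho)\|x-y\|^2+2q\ell\|x-y\|+2\ell\alpha+9\ell^2. \tag{9}$$
*Record the iteration's action as either a pair $(i,R)$ or "no step." The law of the action after cancellation is at most $e^{2\ell/\alpha}$ times its original law.*

*Proof.* For a retained index $i$, set
$$F_i=f_i+\tfrac\rho2\|\cdot-y\|^2,\qquad \tilde g_i=g_i+\rho(x-y),\qquad r_i=\frac{\langle\tilde g_i,y-x\rangle_+}{\|\tilde g_i\|},$$
with $r_i=0$ if $\tilde g_i=0$. Assumption W makes $\tilde g_i$ a subgradient of the convex function $F_i$ at $x$. Cancel the action $(i,R)$ whenever $R\ge r_i$.

*Domination.* Cancellation only removes mass from the pairs $(i,R)$. The original probability of no step is at least $1-p$, where $p=2\ell/(\alpha+2\ell)$. The likelihood ratio is therefore at most $(1-p)^{-1}=1+2\ell/\alpha\le e^{2\ell/\alpha}$.

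*Increase from the update.* If $r_i>0$, then $g_i=\tilde g_i+\rho(y-x)$ and $\langle\tilde g_i,y-x\rangle>0$ imply $\|\tilde g_i\|\le\|g_i\|$. Thus $\gamma_i\|\tilde g_i\|\le\ell$. If $r_i=0$, then $\langle\tilde g_i,y-x\rangle\le0$. In both cases,
$$\langle h_i,y-x\rangle=\gamma_i\langle\tilde g_i,y-x\rangle+\gamma_i\rho\|x-y\|^2\le\ell r_i+\gamma\rho\|x-y\|^2. \tag{10}$$

*Decrease from the ball step.* If $R<r_i$, every $v\in\Theta$ with $\|v-y\|\le R$ satisfies
$$F_i(v)-F_i(x)\ge\langle\tilde g_i,v-x\rangle\ge\|\tilde g_i\|(r_i-R)>0.$$
Lemma 1 therefore applies to every ball step that is not canceled. Hence
$$\begin{aligned}\|x-h-y^+\|^2&=\|x-y^+\|^2+2\langle h,y-x\rangle+2\langle h,y^+-y\rangle+\|h\|^2\\&\le\|x-y\|^2+2\langle h,y-x\rangle+\ell^2-(R^2-2\ell R)\mathbf 1_{\rm step}.\end{aligned} \tag{11}$$

The variable $W=R-2\ell=2\ell/U$ has density $2\ell/w^2$ on $(2\ell,\infty)$, and $R^2-2\ell R\ge W^2$. Given a retained index $i$, a step occurs exactly when $\alpha+2\ell\le W<r_i-2\ell$. Thus
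$$\mathbb E\big[(R^2-2\ell R)\mathbf 1_{\rm step}\mid i\big]\ge2\ell(r_i-\alpha-4\ell)_+. \tag{12}$$

*Combination.* For a retained index, (10) and (12) give
$$2\langle h_i,y-x\rangle-\mathbb E\big[(R^2-2\ell R)\mathbf 1_{\rm step}\mid i\big]\le2\ell(\alpha+4\ell)+2\gamma\rho\|x-y\|^2.$$
For any other index there is no step, and the left side is at most $2\ell\|x-y\|$. Averaging over $i$ in (11) proves (9). □

**Lemma 3 (Gaussian comparison).** *Let $\nu$ and $\pi$ be probability laws with $\nu\le e^H\pi$. Suppose*
$$H+\frac{\mathbb E_{y\sim\nu}\|x-y\|^2}{2\sigma^2}\le\Lambda.$$
*Then $P=\mathcal N(x,\sigma^2I_d)$ and $P'=\pi*\mathcal N(0,\sigma^2I_d)$ satisfy $\mathrm{KL}(P\|P')\le\Lambda$. They also satisfy $P(\mathcal B)\le e^{\varepsilon(\Lambda,\delta)}P'(\mathcal B)+\delta$ for every measurable $\mathcal B$.*

*Proof.* Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_d)$. By domination and Jensen's inequality, the density of $P'$ at $z$ is at least $\exp(-H+\mathbb E_\nu\log\varphi(z-y))$. At $z=x+\sigma\xi$, this gives
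$$\log\frac{dP}{dP'}(z)\le\Lambda+\frac{\langle\xi,x-\mathbb E_\nu y\rangle}{\sigma}.$$
Under $P$, the last term is a centered Gaussian. Its variance is at most $2\Lambda$, since $H\ge0$. Taking expectations proves the KL bound. The same term exceeds $2\sqrt{\Lambda\log(1/\delta)}$ with probability at most $\delta$, which proves the second claim. □

**Proof of Theorem 1.** Condition on the seed and on the true trajectory. Run Algorithm 1 with the same seed and a constant resolution $\alpha$. Let $\pi$ be the law of $y_{\rm out}$. It does not depend on the contents of $Z$.

Write (1) as
$$x_{t+1}=\Pi_\Theta\big((1-\beta_t)(x_t-h_t)+\beta_ta_t\big).$$
Then $h_t$ satisfies Lemma 2 with $\ell=\ell_t$, $q=q_t$, and $\gamma=\eta_t/(1-\beta_t)$. Apply the cancellation rule at every iteration, and let $\nu$ be the resulting law of $y_{\rm out}$.

In both processes, $y_{\rm out}$ is the same function of the action sequence. Multiplying the conditional likelihood ratios gives
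$$\nu\le e^{2\Delta/\alpha}\pi. \tag{13}$$

For the canceled process, let $e_t$ be the largest root-mean-square distance between corresponding points computed before update $t$. Convex combinations do not increase this maximum. Since $y_{t+1}\in\Theta$, nonexpansiveness of projection and convexity of the squared norm give
$$\|x_{t+1}-y_{t+1}\|^2\le(1-\beta_t)\|x_t-h_t-y_t^+\|^2+\beta_t\|a_t-a_t'\|^2.$$
By (9),
$$e_{t+1}^2\le(1+2\eta_t\rho)e_t^2+2q_t\ell_te_t+c_t,\qquad c_t=2\ell_t\alpha+9\ell_t^2.$$

Set $\bar e_t=e_t\exp(-\rho\sum_{j<t}\eta_j)$. Then $\bar e_0=0$ and $\bar e_{t+1}^2\le\bar e_t^2+2q_t\ell_t\bar e_t+c_t$. For nonnegative $A,B,u,c$,
$$(A+u+\sqrt{B+c})^2\ge(A+\sqrt B)^2+2u(A+\sqrt B)+c.$$
Induction therefore gives $\bar e_t\le\sum_{j<t}q_j\ell_j+(\sum_{j<t}c_j)^{1/2}$. In particular,
$$\mathbb E_\nu\|x_{\rm out}-y_{\rm out}\|^2\le\kappa^2\Big(\Delta_Z+\sqrt{2\Delta\alpha+9\Delta_2^2}\Big)^2. \tag{14}$$

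By (13), (14), and $(u+v)^2\le2u^2+2v^2$, Lemma 3 applies with
$$\frac{2\Delta}{\alpha}+\frac{\kappa^2(\Delta_Z^2+2\Delta\alpha+9\Delta_2^2)}{\sigma^2}.$$
At $\alpha=\sigma/\kappa$, this equals $\Lambda(\Delta_Z)$.

Finally, average over the conditioning. Joint convexity of KL gives the leakage bound. For the certificate, average the conditional inequality on $\{\Delta_Z\le s\}$ and add the probability of the complement. □

**Proof of Theorem 2.** Start the reference at $y_0=a$ and use the anchor $a$. Put $c=1-\eta\mu$ and $\alpha_t=\sigma c^{-(K-t)}$. Here $\ell=\eta C/(1-\beta)\le2\eta C$. Condition on the seed and cancel as above. The logarithm of the domination factor is at most
$$H=\frac{2\ell}{\sigma}\sum_{j=1}^Kc^j\le\frac{4C}{\mu\sigma}.$$

The anchors coincide, so $\|x_{t+1}-y_{t+1}\|\le(1-\beta)\|x_t-h_t-y_t^+\|$. Also $1-\beta\le c$, and
$$(1-\beta)^2\Big(1+\frac{2\eta\rho}{1-\beta}\Big)\le(1-\beta+\eta\rho)^2=c^2.$$
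Lemma 2 with $q=0$ gives
$$\mathbb E\|x_{t+1}-y_{t+1}\|^2\le c^2\big(\mathbb E\|x_t-y_t\|^2+2\ell\alpha_t+9\ell^2\big).$$
Unrolling this recursion,
$$\mathbb E\|x_K-y_K\|^2\le c^{2K}R_0^2+\sum_{j=1}^K(2\ell\sigma c^j+9\ell^2c^{2j})\le c^{2K}R_0^2+\frac{4C\sigma+36\eta C^2}{\mu}.$$
Lemma 3 now applies with $\Lambda_K$. Averaging over seeds completes the proof. □

**Proof of Corollary 1.** When $\rho=0$, the bound $\gamma$ plays no role in Lemma 2. Thus (13) and (14) hold for every permitted trajectory, with the same law $\pi$.

Take $\alpha=r^2/(32\Delta)$, so that (14) is at most $r^2/8$. By Markov's inequality and (13), the closed ball of radius $r/2$ about any output has $\pi$-mass at least $\frac12\exp(-64\Delta^2/r^2)$. These balls are disjoint for outputs at pairwise distances greater than $r$. A maximal such family gives the cover. □

### A.2 Lower Bounds

Let $v(x)$ be minus the mean clipped gradient over the retained records. Consider retained sets indexed by a parameter $M$, each with globally Lipschitz gradients. Call such a family an *amplifier of speed $c$* if there are vectors $w_u$, indexed by $u\in\{\pm1\}^k$, with the following properties:

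- The vectors have equal norms, and the first $k$ coordinates of $w_u$ are $u$.
- For $z\ge0$, we have $v(zw_u)=\phi(z)w_u$, where $\phi\ge0$ and $\phi(0)=0$.
- We have $\phi(z)\ge c$ for $z\ge z_M$, where $z_M\to0$ as $M\to\infty$.

Repeating all records equally preserves these properties.

**Lemma 4 (Amplifiers).** *There are amplifiers with:*

1. *convex losses and speed $C/(8k)$;*
2. *nonconvex losses and speed $C/\sqrt k$;*
3. *convex $O(C)$-Lipschitz losses, two separately clipped blocks, and speed $C/(4\sqrt k)$.*

*Proof.* (1) For $x=(y,t)\in\mathbb R^k\times\mathbb R^k$, use the $4k$ convex losses
$$-aCy_j+\frac M2(a't_j-ay_j)_+^2,\qquad 1\le j\le k,\quad a,a'\in\{\pm1\}.$$
Take $w_u=(u,0)$. At $zw_u$, the two records with index $j$ and $a=u_j$ have gradient $(-u_jC,0)$ in the coordinates $(y_j,t_j)$. The other two have gradients $(u_j(C+Mz),\pm Mz)$. After clipping, the $t_j$ components cancel. Hence
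$$\phi(z)=\frac{C}{2k}\left(1-\frac{C+Mz}{\sqrt{(C+Mz)^2+(Mz)^2}}\right).$$
For $Mz\ge10C$, the fraction in parentheses is at most $11/\sqrt{221}<3/4$.

(2) Let $H_M$ be the convex Huber function with $\nabla H_M(y)=y/\max\{\|y\|,1/M\}$. Use the loss $-CH_M$ on $\mathbb R^k$, with $w_u=u$. Then $\phi(z)=C\psi(z)/\sqrt k$, where $\psi(z)=\min\{1,Mz\sqrt k\}$.

(3) Use the blocks $(y,p)$ and $(t,p')$, each in $\mathbb R^k\times\mathbb R$. Take the four losses
$$CH_M(y-2t)\pm4Cp',\qquad CH_M(t-2y)\pm4Cp,$$
and $w_u=(u,0,u,0)$.

At $zw_u$, the first pair has first-block gradient $(-C\psi u/\sqrt k,0)$, which clipping leaves unchanged. Its second-block gradient is $(2C\psi u/\sqrt k,\pm4C)$, which clipping multiplies by $s=(4\psi^2+16)^{-1/2}\le1/4$. The second pair is symmetric, and the scalar components cancel. Thus
$$\phi(z)=\frac{C\psi(z)(1-2s)}{2\sqrt k}\ge\frac{C\psi(z)}{4\sqrt k}.\qquad\square$$

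**Lemma 5 (One record selects the output).** *In the setting of Section 4.2, take $n-1$ retained records from an amplifier of speed $c$, with $M$ sufficiently large. Let the deleted loss be $-C\langle w_u,x\rangle/\|w_u\|$, and let $P_u$ be the release law.*

*As $\eta\to0$, $P_u$ is within total variation $o(1)$ of a mixture of laws $\mathcal N(zw_u,\sigma^2I)$ with $z\ge c\tau/6$. The retrained release is within $o(1)$ of $\mathcal N(0,\sigma^2I)$.*

*Proof.* First replace each sampled update by its mean. The projection is then inactive, and the prefix stays on the ray through $w_u$, with
$$z_{t+1}=z_t+\frac\eta n\Big((n-1)\phi(z_t)+\frac C{\|w_u\|}\Big).$$
Choose $M$ so that $z_M\le C\tau/(2n\|w_u\|)$. After $\lceil(T-K)/2\rceil$ steps, $z_t\ge z_M$. For $T-K\ge2$, at least $(T-K)/3$ prefix steps remain, and each adds at least $\eta c/2$. The checkpoint therefore has $z\ge c\tau/6$.

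The suffix preserves this inequality, because it only takes convex combinations and adds nonnegative multiples of $w_u$. The mean retraining run stays at zero, because $\phi(0)=0$.

It remains to restore sampling. Clipping is nonexpansive, so the mean fields of both phases are $L$-Lipschitz for some $L$ independent of $\eta$. Let $e_t$ be the largest root-mean-square distance so far between the sampled and mean runs. The sampling error is conditionally centered and has second moment at most $2C^2$. Hence
$$e_{t+1}^2\le(1+\eta L)^2e_t^2+2\eta^2C^2,$$
which gives
$$e_T^2\le2\eta C^2(\tau+\tau')e^{2L(\tau+\tau')}\longrightarrow0.$$
Couple the output epoch in the two runs. Two Gaussians with covariance $\sigma^2I$ and means $x,x'$ are within total variation $\|x-x'\|/\sigma$. This proves both claims. □

**Proof of Theorem 3.** For (a), (c), and (d), use the corresponding amplifier from Lemma 4. The stated values of $k$ ensure $c\tau/6\ge2\sigma$.

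Estimate $u_j$ by the sign of the $j$th released coordinate. Since $\Pr[\mathcal N(0,1)>2]<0.023$, Lemma 5 shows that each estimate errs with probability at most $0.05$ for small $\eta$.

Let $u$ be uniform, and let $h_2$ denote binary entropy in nats. Independence of the bits and Fano's inequality give
$$\mathcal L\ge I(u;\text{release})\ge k\big(\log2-h_2(0.05)\big)\ge k/3.$$

Let $\mathcal B_u$ be the event that at least $80\%$ of the signs agree with $u$. Markov's inequality gives $P_u(\mathcal B_u)\ge3/4$. For any reference, Hoeffding's inequality gives $\mathbb E_uP_{\rm ref}(\mathcal B_u)\le e^{-0.18k}$. Averaging (4) yields $1/2\le e^{\varepsilon-0.18k}$, so $\varepsilon\ge k/6-\log2$.

For (b), use the first amplifier with $k=1$. Put $A=\Delta_0/48$ and $p=\exp(-A^2/(8\sigma^2))$. Let $\mathcal B$ be the event that the first coordinate exceeds $A/2$. A centered Gaussian of variance $\sigma^2$ exceeds $A/2$ with probability at most $p/2$. For small $\eta$, Lemma 5 therefore gives
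$$P_+(\mathcal B)\ge\tfrac12,\qquad P_+(\mathcal B^c)\le p,\qquad P_-(\mathcal B)\le p,\qquad P_{\rm ret}(\mathcal B)\le p,$$
where $P_{\rm ret}$ is the retrained release.

Inequality (4) against $P_{\rm ret}$ implies $1/4\le e^\varepsilon p$. For an arbitrary reference, apply the reverse inequality to $\mathcal B$ under $P_-$ and to $\mathcal B^c$ under $P_+$. Adding the two gives $1\le2e^\varepsilon p+2\delta$. In both cases $\varepsilon\ge A^2/(8\sigma^2)-\log4$. □

**Proof of Proposition 1.** Use the first amplifier on $\Theta=\mathbb R^{2k}$, with anchor zero. Put $z_*=C/(8k\lambda)\ge2\sigma$, and choose $M$ so that $z_M\le z_*$. Start from the checkpoints $z_*w_u$.

If $z_t\ge z_*$, then
$$z_{t+1}=(1-\eta\lambda)z_t+\eta\phi(z_t)\ge(1-\eta\lambda)z_*+\frac{\eta C}{8k}=z_*.$$
For every $K$, each released sign therefore errs with probability less than $0.023$. The Fano bound above gives $\mathcal L\ge k/3$. □
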